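# Active Learning for Separable Contextual Linear Optimization: Sharp Thresholds for Exponential Label Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when active learning saves exponentially many labels in separable contextual linear optimization with linear predictors. Separability, as introduced by Liu et al. (2023), means that each cost vector differs from a reference prediction by at most a fraction $\varrho<1$ of that prediction's distance to degeneracy. With the $\ell_q$ norm and $p\ge3$ features, $O(\log(1/\epsilon))$ labels attain decision risk $\epsilon$, uniformly over polytopes and feature distributions, if and only if $\varrho$ is below the reciprocal of Franchetti's centering constant. This threshold equals $1$ for $q=2$ and $1/2$ for $q\in\{1,\infty\}$. In the Euclidean norm there is a second sharp threshold, at $\varrho\sqrt p=1$, where the label cost ceases to be linear in $p$. Once $\varrho^2p$ exceeds a multiple of $\log(1/\epsilon)$, with $\varrho$ bounded away from one, the label complexity is $p+\varrho^2p/\epsilon$ up to logarithms. Centered noise removes the second threshold. No margin condition or error bound is assumed.

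## 1. Introduction

In contextual linear optimization (CLO), a decision-maker observes features, predicts a cost vector, and optimizes over a known polytope. The Smart Predict-then-Optimize (SPO) loss of Elmachtoub and Grigas (2022) measures the regret of the resulting decision. When cost vectors are expensive to observe, an active learner chooses which of these labels to acquire.

Liu et al. (2023) proposed acquiring a label when the predicted cost is close to having several optimal solutions. Their Appendix A treats *separable* distributions, where the noise is at most $\varrho$ times this distance to degeneracy. It also assumes a unique surrogate minimizer and a square-root error bound. Under a margin condition with exponent $\kappa$, their label bound is polynomial in $1/\epsilon$ unless $\kappa\ge4$. For $\kappa=1$ it is $\tilde O(\epsilon^{-3/2})$.

We ask how far this can be improved for linear predictors using separability alone. Supervised learning needs $\Omega(p/\epsilon)$ labels here, and sign labels would not allow distribution-free exponential savings (Dasgupta 2004). A cost vector, however, also reveals the approximate size of the prediction. Whether this helps depends on the norm in a precise way. Our contributions are as follows.

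- **A threshold for every $\ell_q$ norm.** Theorem 1 identifies an explicit $\varrho_q$. Below it, the label complexity is $\Theta(\log(1/\epsilon))$, with constants independent of the polytope and its dimension. At or above it, polynomially many labels in $1/\epsilon$ are necessary.
- **A threshold in the number of features.** In the Euclidean norm, put $\lambda=\varrho\sqrt p$ and let $p$ grow. For fixed $\lambda<1$, $O(p\log(1/\epsilon))$ labels suffice. For fixed $\lambda>1$, $\Omega(\min\{p^{3/2},1/\epsilon\})$ are necessary (Theorem 2).
- **The cost beyond that threshold.** Theorem 3 gives upper and lower bounds of order $p+\lambda^2/\epsilon$, up to logarithms.
- **Well-specified models.** If the noise is centered, $\tilde O(p)$ labels suffice in the Euclidean norm for every $\varrho<1$ (Theorem 4).

## 2. Motivating Example and Literature Review

### 2.1 Example Application: Accepting Orders

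**Example 1.** A firm accepts or declines each of $d$ orders, so $S=[0,1]^d$. An audit estimates the net cost of each order. The distance to degeneracy of a prediction $u$ is $\min_j|u_j|$.

For $d=1$, separability says that the audit has relative error at most $\varrho$. A positive result $c$ confines the reference prediction to $[c/(1+\varrho),\,c/(1-\varrho)]$, whereas its sign gives only a half-line. For larger $d$, the $\ell_\infty$ norm bounds each audit error separately, and the Euclidean norm bounds the errors jointly.

### 2.2 Literature Review

**Active learning.** Our first learner is the disagreement rule of Cohn et al. (1994). Its analysis adapts the star number of Hanneke and Yang (2015) and the exchangeability and staging arguments of Kane et al. (2017). Hopkins et al. (2020) learn halfspaces under arbitrary distributions with nearly optimal query counts, but they synthesize query points. Chaudhuri et al. (2017) study active regression with feature-dependent Gaussian noise.

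Our lower bounds hide one exceptional point, as in Dasgupta (2004). That misspecification is amplified by $\sqrt p$, as witnessed by nearly orthogonal features, is known from Du et al. (2020) and Lattimore et al. (2020). The closest noise model is the gap-adjusted misspecification of Liu et al. (2025), whose bandit algorithm tolerates relative error of order $p^{-1/2}$. The scale $p^{-1/2}$ in Theorem 2 is therefore expected. Its exact constant and its validity for all polytopes are new. These works have scalar responses, so the threshold of Theorem 1 does not arise in them.

**Predict-then-optimize framework.** Distance to degeneracy is due to El Balghiti et al. (2023), and Hu et al. (2022) prove fast supervised rates under margin conditions. The closest work to ours is Liu et al. (2023), which also covers nonlinear classes. Wan et al. (2026) study sequential design for finite classes. Ye et al. (2026) choose linear measurements of a cost vector. We know of no earlier distribution-free characterization of label complexity under separability.

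### 2.3 Organization

Section 3 defines the model and Section 4 gives the algorithm. Section 5 states the thresholds, Section 6 treats centered noise, and Section 7 lists what remains open. The appendices contain all proofs.

## 3. Preliminaries

### 3.1 Separable CLO and Active Learning

Let $S\subset\mathbb R^d$ be a polytope with at least two vertices, and let $w^*(c)$ minimize $c^Tw$ over $S$. The SPO loss of a decision $w$ is $\ell(w,c)=c^T(w-w^*(c))$. Put $\omega_S(c)=\max_{w\in S}\ell(w,c)$.

Costs carry the $\ell_q$ norm $\|\cdot\|$, where $1\le q\le\infty$, with dual norm $\|\cdot\|_*$. The distance to degeneracy $\nu(c)$ is the distance from $c$ to the set of costs with several minimizers. It is positively homogeneous and 1-Lipschitz. For $\nu(c)>0$, define

$$\mathcal N(c)=\Big\{\tfrac{v-w^*(c)}{\|v-w^*(c)\|_*}: v\ne w^*(c)\text{ a vertex}\Big\},\qquad \mathcal C(c)=\{u: f^Tu>0\ \ \forall f\in\mathcal N(c)\}.$$

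The cone $\mathcal C(c)$ consists of the costs whose unique minimizer is $w^*(c)$. Theorem 8 of El Balghiti et al. (2023) states that

$$\nu(u)=\min_{f\in\mathcal N(c)}f^Tu\qquad\text{for }u\in\mathcal C(c).\tag{1}$$

Consequently,

$$\|u-c\|<\nu(c)\ \Longrightarrow\ u\in\mathcal C(c).\tag{2}$$

**Assumption 1 ($\varrho$-separability).** The pair $(X,C)\in\mathbb R^p\times\mathbb R^d$ satisfies $\omega_S(C)\le1$ almost surely, and for some $\Theta^*\in\mathbb R^{d\times p}$,

$$\nu(\Theta^*X)>0\quad\text{and}\quad\|C-\Theta^*X\|\le\varrho\,\nu(\Theta^*X)\qquad\text{almost surely.}$$

The bound on $\omega_S$ fixes the units of loss. The noise need not be centered.

An active learner knows $S$, $q$ and $\varrho$. It reads a finite i.i.d. stream of features, acquires some of their labels, and returns a rule $\hat w:\mathbb R^p\to S$. Its risk is $\mathbb E\,\ell(\hat w(X),C)$, averaged over training and an independent test pair.

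**Definition 1 (Label complexity).** $\Lambda_q(p,\varrho,\epsilon)$ is the least $N$ such that, for every $d$ and $S$, some learner acquiring at most $N$ labels has risk at most $\epsilon$ under every $\varrho$-separable distribution.

### 3.2 The Centering Constant

Define

$$F_q=\sup_Z\frac{\|Z-\mathbb EZ\|_{L_q}}{\|Z\|_{L_q}},\qquad \varrho_q=\frac1{F_q},$$

where $Z$ ranges over nonzero, finitely valued real random variables. One has $1\le F_q\le2$, $F_2=1$ and $F_1=F_\infty=2$. For $1<q<\infty$, Franchetti (1990) proved that

$$F_q=\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{1/(q-1)}+(1-a)^{1/(q-1)}\big)^{1-1/q};$$

see also Shargorodsky and Sharia (2020). For example, $\varrho_3\approx0.913$ and $\varrho_4\approx0.825$.

**Notation.** Throughout, $p\ge2$, $0<\varrho<1$ and $0<\epsilon\le1/20$. We write $r=\varrho/(1-\varrho)$, $\lambda=\varrho\sqrt p$ and $\bar k=\lceil\log_4(2/\epsilon)\rceil$.

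## 4. Staged Algorithm

### 4.1 Illustration and Motivation

A label $c$ confines the reference prediction to

$$K(c)=\{u:\|c-u\|\le\varrho\,\nu(u)\}.$$

Call a matrix $\Theta$ *consistent* with $(x,c)$ if $\Theta x\in K(c)$. The following lemma extends the interval of Example 1 to every polytope.

**Lemma 1 (Information in one label).** If $\nu(c)>0$, then $K(c)$ is a closed convex subset of $\mathcal C(c)$. Every $u\in K(c)$ satisfies $\nu(u)\ge\nu(c)/2$ and $\|u-c\|\le r\,\nu(c)$.

Labels can be saved when some of them determine the decisions at other features. The obstruction is a set in which no decision is determined by the remaining labels.

**Definition 2 (Star).** Pairs $(x_j,c_j)_{j=1}^n$ with $\nu(c_j)>0$ form a *star* if:

- some $\Theta_0$ is consistent with all of them;
- for each $i$, some $\Theta_i$ is consistent with all pairs $j\ne i$ and satisfies $\Theta_ix_i\notin\mathcal C(c_i)$.

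Let $\mathfrak s_q(p,\varrho)$ be the supremum of the sizes of stars, over all $d$ and $S$.

### 4.2 The Algorithm

An *$(N,\eta)$-learner* maps $N$ i.i.d. labeled pairs to a rule that may abstain. On an independent test pair, it must abstain with probability at most $1/4$ and output a decision other than $w^*(C)$ with probability at most $\eta$. These probabilities include the training sample, and the bounds must hold for every $\varrho$-separable distribution.

**Algorithm 1.** The input is an $(N_k,\eta_k)$-learner for each $k<\bar k$. Set $A_0=\mathbb R^p$. For $k=0,\dots,\bar k-1$:

1. Read $T_k=\lceil4\bar kN_k/\epsilon\rceil$ features and label the first $N_k$ that lie in $A_k$. If there are fewer, leave the loop.
2. Run the $k$th learner on these pairs to obtain a rule $\pi_k$.
3. Let $A_{k+1}$ be the part of $A_k$ on which $\pi_k$ abstains.

The output follows the first rule that does not abstain, and uses a fixed vertex if all abstain.

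**Lemma 2 (Risk of Algorithm 1).** If $\eta_k\le2^k\epsilon/8$ for all $k$, Algorithm 1 has risk at most $\epsilon$ and acquires at most $\sum_kN_k$ labels.

The *disagreement learner* decides $x$ exactly when all matrices consistent with its sample map $x$ into one common cone.

**Lemma 3 (Stars control labels).** If $\mathfrak s=\mathfrak s_q(p,\varrho)$ is finite, the disagreement learner is a $(4\mathfrak s,0)$-learner. Hence $\Lambda_q(p,\varrho,\epsilon)\le4\mathfrak s\bar k$.

## 5. Guarantees and Analysis

We first record two standard benchmarks.

**Proposition 1.** Even for noiseless labels and $S=[0,1]$, risk $\epsilon$ requires more than $(p-1)/(16\epsilon)$ labels under supervised sampling, and at least $p/2$ labels under active sampling.

### 5.1 The Threshold for Exponential Savings

**Theorem 1 (Sharp threshold in every $\ell_q$ norm).** Fix $q\in[1,\infty]$, $p$ and $\varrho$. Asymptotic statements refer to $\epsilon\downarrow0$.

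(a) If $\varrho<\varrho_q$, there is $A=A(q,\varrho)$ such that
$$\Lambda_q(p,\varrho,\epsilon)\le A^p\log(1/\epsilon).$$
Moreover, $\Lambda_q(p,\varrho,\epsilon)=\Omega(\log(1/\epsilon))$.

(b) If $\varrho>\varrho_q$, then $\Lambda_q(p,\varrho,\epsilon)=\Omega\big(\epsilon^{-(p-1)/(p+1)}\big)$.

(c) If $\varrho=\varrho_q$ and $p\ge3$, then $\Lambda_q(p,\varrho,\epsilon)=\Omega\big(\epsilon^{-(p-2)/(p+2)}\big)$.

The centering constant appears for the following reason. A large star contains many nearly equal features. The prediction changes that reverse their decisions lie in a ball of some radius $a$. Yet each must be at distance about $a/\varrho$ from an average of the others. In $\ell_q$, the typical distance to the average can be as large as $F_qa$, and no larger.

The threshold concerns uniformity over polytopes. For a fixed polytope, logarithmically many labels suffice for every $\varrho<1$, with a constant exponential in $p+d$ (Remark 1). The instances in part (b) require $\Omega(d)$ labels, although each label reveals all $d$ cost coordinates.

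### 5.2 The Threshold for Linear Dependence on the Features

In the Euclidean norm, Theorem 1(a) applies to every $\varrho<1$. We next examine the coefficient of $\log(1/\epsilon)$.

**Theorem 2 (Sharp threshold at $\varrho\sqrt p=1$).**

(a) If $\varrho(2+\sqrt p)<1$, then
$$\Lambda_2(p,\varrho,\epsilon)\le\frac{4p\,\bar k}{1-\varrho(2+\sqrt p)}.$$

(b) For each fixed $\lambda>1$ there is $c_\lambda>0$ such that, for all sufficiently large $p$ and all $\epsilon$,
$$\Lambda_2(p,\lambda/\sqrt p,\epsilon)\ge c_\lambda\min\big\{p^{\lceil2\lambda\rceil/2},\,1/\epsilon\big\}.$$

(c) If $p^{-1/2}\le\varrho\le1/2$, then $\Lambda_2(p,\varrho,\epsilon)\le\varrho^{-M\lambda^2}\log(1/\epsilon)$ for an absolute constant $M$.

By monotonicity in $\varrho$, a bound polynomial in $p$ and $\log(1/\epsilon)$ therefore exists exactly when $\varrho=O(p^{-1/2})$.

### 5.3 Label Complexity Beyond the Threshold

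For large $\lambda$, certifying every decision is too expensive. It is better to compare the predicted distance to degeneracy with a feature-dependent threshold and to tolerate a few errors.

**Theorem 3 (Matching bounds for large $\lambda$).** There is an absolute constant $M$ such that

$$\Lambda_2(p,\varrho,\epsilon)\le M\Big(p\log\frac1\epsilon+\frac{\lambda^2}{(1-\varrho)^2\epsilon}\Big).$$

If $\lambda^2\ge M\log(1/\epsilon)$, then also

$$\Lambda_2(p,\varrho,\epsilon)\ge\frac1M\Big(p+\frac{\lambda^2}{\epsilon\log(1/\epsilon)}\Big).$$

In this range, with $\varrho$ bounded away from one, the optimal budget is a fraction $\max\{\epsilon,\varrho^2\}$ of the supervised benchmark $p/\epsilon$, up to logarithms.

## 6. Smaller Label Complexity under Centered Noise

The lower bounds in Theorems 2 and 3 use biased labels. The bias is essential.

**Theorem 4 (Well-specified models).** Let $q=2$, and suppose that $\mathbb E[C\mid X]=\Theta^*X$ in Assumption 1. Then risk $\epsilon$ is attained with

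$$O\Big(p\log^4\frac{p}{(1-\varrho)\epsilon}\Big)$$

labels, where the implied constant is absolute.

By Proposition 1, this is optimal up to logarithms, while supervised learning still needs $\Omega(p/\epsilon)$ labels.

## 7. Conclusions and Future Directions

For linear predictors, separability alone gives exponential label savings. With at least three features, the savings are uniform over polytopes exactly when $\varrho<1/F_q$.

Several questions remain. Our bounds do not match when $\lambda^2$ lies between $1$ and a multiple of $\log(1/\epsilon)$. The constant $A$ comes from Ramsey's theorem and is surely not optimal. We have counted labels only, and have not addressed computation or nonlinear classes.

## Appendix A. Proofs for the Staged Algorithm

**Proof of Lemma 1.** Let $u\in K(c)$. If $\nu(u)=0$, then $u=c$, contradicting $\nu(c)>0$. Thus $\|c-u\|<\nu(u)$, and (2) puts $u$ and $c$ in the same cone. Lipschitz continuity gives $(1-\varrho)\nu(u)\le\nu(c)\le(1+\varrho)\nu(u)$, which proves both inequalities.

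By (1),
$$K(c)=\{u:\|c-u\|\le\varrho f^Tu\ \ \forall f\in\mathcal N(c)\}.$$
For the reverse inclusion, note that a member of the right side cannot have $f^Tu=0$, since this forces $u=c$. The right side is closed and convex. ∎

**Proof of Lemma 2.** Let $a_k$ be the probability mass of $A_k$, with $a_k=0$ if $A_k$ is never formed. Given the past and the completion of stage $k$, its labeled pairs are i.i.d. from the distribution conditioned on $X\in A_k$. That distribution is $\varrho$-separable, and it has centered noise if the original does. Hence $\mathbb Ea_k\le4^{-k}$.

The loss is at most one, so it suffices to bound three probabilities.

- Wrong decisions by the rules contribute at most $\sum_k4^{-k}\eta_k\le\epsilon/4$.
- The final abstention region contributes at most $4^{-\bar k}\le\epsilon/2$.
- For $B\sim\mathrm{Bin}(T_k,a)$, we have $a\,\mathbb P(B<N_k)\le aN_k\,\mathbb E\frac1{1+B}\le\frac{N_k}{T_k+1}$. Early exits therefore contribute at most $\epsilon/4$. ∎

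**Proof of Lemma 3.** The learner never errs, because $\Theta^*$ is consistent and $\Theta^*X\in\mathcal C(C)$. Among $4\mathfrak s+1$ i.i.d. pairs, consider those on which it abstains when trained on all the others. These pairs form a star with $\Theta_0=\Theta^*$, so there are at most $\mathfrak s$ of them. By exchangeability, it abstains on the last pair with probability below $1/4$. Apply Lemma 2. ∎

## Appendix B. Bounds on the Size of a Star

Fix a star of size $n$. Rescale each pair by a positive number so that $\nu(c_j)=1$. Put

$$\Delta_i=\Theta_i-\Theta_0,\qquad y_i=\Delta_ix_i,\qquad e_j=c_j-\Theta_0x_j.$$

Lemma 1 and (2) give, for $i\ne j$,

$$\|e_j\|\le r,\qquad\|\Delta_ix_j-e_j\|\le r,\qquad\|\Delta_ix_j\|\le2r,\qquad\|y_j-e_j\|\ge1.\tag{3}$$

Choose $f_j\in\mathcal N(c_j)$ with $f_j^T\Theta_jx_j\le0$. For $i\ne j$, equation (1), consistency and Lemma 1 give

$$f_j^T(\Delta_ix_j-y_j)\ \ge\ \nu(\Theta_ix_j)\ \ge\ \max\Big\{\frac{\|\Delta_ix_j-e_j\|}{\varrho},\frac12\Big\}.\tag{4}$$

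**Proof of the upper bound in Theorem 1(a).** Set $\zeta=(1-F_q\varrho)/13>0$ and $\eta=\min\{1/2,\zeta/(4r)\}$.

*Grouping the features.* Give the span of the features the norm whose unit ball is $\operatorname{conv}\{\pm x_j\}$. By the usual volume bound, the indices split into at most $(1+4/\eta)^p$ groups of diameter at most $\eta$.

If $i\ne j$ share a group, then $x_i-x_j=\sum_l\alpha_lx_l$ with $\sum_l|\alpha_l|\le\eta$. By (3),
$$\|y_i-\Delta_ix_j\|\le\eta\max\{2r,\|y_i\|\}.$$
Since $\|\Delta_ix_j\|\le2r$ and $\eta\le1/2$, it follows that

$$\|y_i\|\le4r,\qquad\|y_i-\Delta_ix_j\|\le\zeta.\tag{5}$$

It remains to bound the size of a group in terms of $q$ and $\varrho$.

*Equalizing distances.* Color each pair $j<i$ in a group by $\lceil\|y_i-e_j\|/\zeta\rceil$. By (3) and (5), there are at most $r/\zeta+3$ colors. Let $L=L(q,\varrho)$ be the integer chosen below.

If the group exceeds a size depending only on $L$ and $r/\zeta$, Ramsey's theorem gives $2^L+1$ indices whose pairs all have one color. Relabel them $0,\dots,2^L$ in order. For some $a\le r+2\zeta$,
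$$a-\zeta\le\|y_i-e_j\|\le a\qquad(j<i).$$
In particular, $y_1,\dots,y_{2^L}$ lie within distance $a$ of $e_0$.

Put $B=\max\{(a-2\zeta)/\varrho,\,1/2\}$. Equations (4) and (5) give $f_j^T(y_i-y_j)\ge B-\zeta$ for $j<i$. Since $\|f_j\|_*=1$,

$$\|u-y_j\|\ge B-\zeta\qquad\text{for all }u\in\operatorname{conv}\{y_i:i>j\}.\tag{6}$$

*Centering.* We claim that

$$B\le F_qa+2\zeta.\tag{7}$$

For $q\in\{1,\infty\}$, take $L=1$. Then $B-\zeta\le\|y_2-y_1\|\le2a=F_qa$.

For $1<q<\infty$, we use the finite-tree argument of James (1972). Uniform convexity of $\ell_q$ gives $\delta>0$, independent of $d$, such that
$$\Big\|\frac{u+v}2\Big\|\le\max\{\|u\|,\|v\|\}-\delta$$
whenever $\|u\|,\|v\|\le r+2\zeta$ and $\|u-v\|>\zeta$. Take $L>(r+2\zeta)/\delta$.

Write $\bar y_I$ for the average over an index set $I$. Some dyadic interval of $\{1,\dots,2^L\}$ has a left half $I$ and a right half $I'$ with $\|\bar y_I-\bar y_{I'}\|\le\zeta$. Otherwise we could pass to a half $L$ times, each time moving the average at least $\delta$ farther from $e_0$. This is impossible inside a ball of radius $a$.

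Apply the definition of $F_q$ to each coordinate of $y_j-e_0$, with $j$ uniform in $I$, and sum over coordinates:
$$\frac1{|I|}\sum_{j\in I}\|y_j-\bar y_I\|^q\le\frac{F_q^q}{|I|}\sum_{j\in I}\|y_j-e_0\|^q\le(F_qa)^q.$$
Some $j\in I$ therefore has $\|y_j-\bar y_{I'}\|\le F_qa+\zeta$. Together with (6), this proves (7).

*Conclusion.* Since $a\le\varrho B+2\zeta$ and $F_q\le2$, inequality (7) gives $(1-F_q\varrho)B\le6\zeta$. But $B\ge1/2$ makes the left side at least $6.5\zeta$, a contradiction. Each group thus has size bounded in terms of $q$ and $\varrho$, and Lemma 3 completes the proof. ∎

**Remark 1.** The grouping step works for any $\varrho<1$ and $\zeta>0$. With $\zeta=1/4$, equations (4) and (5) show that the vectors $y_i$ in a group with at least two members are $1/4$-separated and have norm at most $4r$. A group then has at most $(1+32r)^d$ members, which proves the statement about a fixed polytope.

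**Proof of Theorem 2(a).** Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the matrix with rows $x_j^T$. Put $Q=I-P$. Then $\sum_jQ_{ij}x_j=0$, so
$$0=\sum_jQ_{ij}e_j+\sum_jQ_{ij}(\Delta_ix_j-e_j).$$
Isolating the term $j=i$ in the second sum and using (3) gives
$$Q_{ii}\le\Big\|\sum_jQ_{ij}e_j\Big\|+r\sum_{j\ne i}|P_{ij}|.$$

Sum over $i$. The left side totals at least $n-p$. Because $Q$ contracts the Frobenius norm, the first terms on the right total at most $\sqrt n\,(\sum_j\|e_j\|^2)^{1/2}\le nr$. The second terms total at most $rn\|P\|_F\le rn\sqrt p$. Hence
$$\frac pn\ge1-r(1+\sqrt p)=\frac{1-\varrho(2+\sqrt p)}{1-\varrho}.$$
Apply Lemma 3. ∎

**Proof of Theorem 2(c).** We use the following result of Alon (2009). Suppose a real $n\times n$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\mu$ in absolute value, where $1/(2\sqrt n)\le\mu<1/4$. Then its rank is at least $c\log n/(\mu^2\log(1/\mu))$, for an absolute constant $c>0$.

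The matrix $(-f_i^T\Delta_ix_j)_{ij}$ has rank at most $p$. Its diagonal entries are at least $f_i^T\Theta_0x_i\ge1/2$, and its other entries have absolute value at most $\mu=2r$.

For $\varrho\le1/10$, either $n<1/(4\mu^2)\le\varrho^{-2}$ or Alon's bound applies. As $\lambda\ge1$, both cases give $\log n=O(\lambda^2\log(1/\varrho))$, and Lemma 3 applies. For $1/10<\varrho\le1/2$, use Theorem 1(a) with parameter $1/2$. ∎

## Appendix C. Proofs for Feature-Dependent Thresholds

Here $q=2$. For a positive semidefinite matrix $V$, let $s_V(x)=(x^TV^+x)^{1/2}$ on the range of $V$, and $s_V(x)=\infty$ elsewhere. Thresholds of this form are standard in selective sampling (Dekel et al. 2012).

**Leverage.** If $z_1,\dots,z_{m+1}\in\mathbb R^p$ are i.i.d. and $V=\sum_{j\le m}z_jz_j^T$, then

$$\mathbb P\big(s_V(z_{m+1})^2>\tau\big)\le\frac{2p}{\tau(m+1)}\qquad(0<\tau\le1).\tag{8}$$

Indeed, the leverage score of $z_{m+1}$ among all $m+1$ vectors is $s_V^2/(1+s_V^2)$, read as $1$ when $s_V=\infty$. The scores are exchangeable and sum to at most $p$, so Markov's inequality gives (8). Cohen et al. (2015) use the same leave-one-out idea.

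**Warm-up.** Both learners below start with $m=16p$ labeled pairs. Put $z_j=x_j/\nu(c_j)$, $V=\sum_jz_jz_j^T$ and $s=s_V$. Choose any $\Theta_1$ consistent with these pairs, and write $\|\Delta\|_V^2=\sum_j\|\Delta z_j\|^2$. By (8) and Lemma 1,

$$\mathbb P\big(s(X)>\nu(C)\big)\le\frac18,\qquad\|\Theta_1-\Theta^*\|_V^2\le4r^2m=64r^2p.\tag{9}$$

Note that $s(X)>0$ almost surely, because $X\ne0$.

**Proof of the upper bound in Theorem 3.** Fix $\eta\le1/8$ and process $n=\lceil1024r^2p/\eta\rceil$ further pairs by perceptron-type projections. If $s(x_t)=\infty$, leave the matrix unchanged. Otherwise let $g_t$ be the vector from $\Theta_tx_t$ to its nearest point in $K(c_t)$, and set
$$\Theta_{t+1}=\Theta_t+g_tx_t^TV^+/s(x_t)^2.$$

The set $K(c_t)$ is convex and contains $\Theta^*x_t$, so $g_t^T(\Theta_t-\Theta^*)x_t\le-\|g_t\|^2$. Therefore
$$\|\Theta_{t+1}-\Theta^*\|_V^2-\|\Theta_t-\Theta^*\|_V^2=\frac{2g_t^T(\Theta_t-\Theta^*)x_t+\|g_t\|^2}{s(x_t)^2}\le-\frac{\|g_t\|^2}{s(x_t)^2}.$$
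By (9), at most $1024r^2p$ steps have $\|g_t\|\ge s(x_t)/4$.

Choose $\hat\Theta$ uniformly from $\Theta_1,\dots,\Theta_n$. Each pair $(x_t,c_t)$ is independent of $(\Theta_t,s)$. Hence, with probability at least $1-\eta$, the test pair admits $u\in K(C)$ with $\|u-\hat\Theta X\|<s(X)/4$.

Output $w^*(\hat\Theta x)$ if $\nu(\hat\Theta x)\ge s(x)/4$, and abstain otherwise. On the preceding event, any output decision is correct by (2). If also $s(X)\le\nu(C)$, then
$$\nu(\hat\Theta X)>\nu(C)/2-s(X)/4\ge s(X)/4,$$
so the rule does not abstain. By (9), this is a $(16p+n,\eta)$-learner.

Apply Lemma 2 with $\eta_k=2^k\epsilon/8\le1/8$. The total budget is $O(p\bar k+r^2p/\epsilon)$. ∎

**Proof of Theorem 4.** Put $\eta=\epsilon/8$ and $b_j=2^{4-j}r\sqrt p$. Let $J\ge1$ be the first index with $b_J<1/4$. Choose an integer $L\ge1$ with $L=O(\log(pJ/\eta))$ such that $n=1024pJL$ satisfies $2J^2ne^{-L}\le\eta$. Set $\tau=1/(32L)$.

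*The rule.* After the warm-up, let $U_1=\{0<s<\infty\}$ and abstain outside $U_1$. In round $j\le J$, output $w^*(\Theta_jx)$ for those $x\in U_j$ with $\nu(\Theta_jx)>b_js(x)$. Let $B_j$ be the rest of $U_j$. In round $J$, abstain on $B_J$.

If $j<J$, take $n$ fresh labeled pairs. Let $z(x)=x/s(x)$ on $B_j$ and $z(x)=0$ elsewhere. Define
$$W=\sum_tz(x_t)z(x_t)^T,\qquad\Theta_{j+1}=\sum_{t:\,x_t\in B_j}\frac{c_t\,z(x_t)^TW^+}{s(x_t)}.$$
Let $U_{j+1}=\{x\in B_j:s_W(z(x))^2\le\tau\}$, and abstain on $B_j\setminus U_{j+1}$.

*Accuracy.* Let $G$ consist of the test feature and all features drawn after the warm-up, so $|G|\le Jn$. Let $E_j$ be the event that
$$\|(\Theta_j-\Theta^*)x\|\le b_js(x)\qquad\text{for all }x\in G\cap U_j.$$
Cauchy–Schwarz gives $\|\Delta x\|\le\|\Delta\|_V\,s(x)$ on $U_1$, so $E_1$ holds by (9).

Condition on all features and on the labels used before round $j$. This determines $E_j$, $W$ and $U_{j+1}$. On $E_j$, each $x_t\in B_j$ has $\nu(\Theta^*x_t)\le2b_js(x_t)$. The corresponding vectors $\xi_t=(c_t-\Theta^*x_t)/s(x_t)$ are then independent, centered, and of norm at most $2b_j$. For $x\in U_{j+1}$,
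$$(\Theta_{j+1}-\Theta^*)z(x)=\sum_{t:\,x_t\in B_j}\alpha_t\xi_t,\qquad\alpha_t=z(x_t)^TW^+z(x),\qquad\sum_t\alpha_t^2\le\tau.$$

Independent centered Hilbert-space vectors with $\|Y_t\|\le a_t$ satisfy $\mathbb P(\|\sum Y_t\|\ge u)\le2\exp(-u^2/(2\sum a_t^2))$ (Pinelis 1994). The displayed sum therefore has norm above $b_j/2=b_{j+1}$ with probability at most $2e^{-L}$. A union bound over $G$ and the rounds shows that all $E_j$ hold with probability at least $1-\eta$. On this event, any decision output for $X$ is correct by (2).

*Abstention.* Apply (8) conditionally on the earlier rounds. The sets $B_j\setminus U_{j+1}$ contribute at most $2pJ/(\tau n)=1/16$ in total. On $E_J$, a test feature in $B_J$ satisfies
$$\nu(C)\le2\nu(\Theta^*X)\le4b_Js(X)<s(X).$$
The inequality $\nu(C)<s(X)$ also holds outside $U_1$. By (9), the abstention probability is at most $1/8+1/16+\eta\le1/4$.

The learner uses $O(pJ^2L)$ labels, and $J=O(\log(p/(1-\varrho)))$. Lemma 2, whose proof also applies within the centered model, gives the theorem. ∎

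## Appendix D. Proofs of the Lower Bounds

In each active lower bound, the learner may know the feature distribution and query any point of its support. We average over a prior, so the learner may be taken to be deterministic.

**Proof of Proposition 1.** Let $C=\theta^TX$, with $\theta$ uniform in $\{\pm1\}^p$ and $X$ supported on the coordinate vectors. Every unobserved coordinate has expected loss $1/2$.

For uniform $X$, an active learner with $N$ labels has risk at least $(1-N/p)/2$, which gives the second claim. For the first, give each of the last $p-1$ coordinates mass $8\epsilon/(p-1)$. If $N\le(p-1)/(16\epsilon)$, each is unobserved with probability at least $1/2$. The risk is then at least $2\epsilon$. ∎

**Proof of the lower bound in Theorem 1(a).** Take $S=[0,1]$ and $B=2+1/\varrho$. Let the unknown $\sigma\in\{0,1\}^k$ be uniform, and set $\sigma_{k+1}=1/2$. For $\tau$ uniform in $\{0,1\}^{k+1}$, use the feature $(1,\sum_j\tau_jB^{-j})$, padded with zeros.

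The reference prediction is $\sum_j(\tau_j-\sigma_j)B^{-j}$, and the label $c$ is the first nonzero term of this sum. The remaining terms total at most $|c|/(B-1)$ in absolute value. The relative error is thus at most $1/(B-2)=\varrho$.

The learner's knowledge is always a prefix of $\sigma$. A query extends this prefix only as far as the first mismatch, hence by at most two bits in expectation. After at most $k/4$ queries, $\sigma_k$ is unrevealed with probability at least $1/2$.

In that case, condition also on $\sigma_1,\dots,\sigma_{k-1}$. The label at $\tau=(\sigma_1,\dots,\sigma_{k-1},0,1)$ is equally likely to be $B^{-k-1}/2$ or $-B^{-k}$. The risk is therefore at least $(2B)^{-k-1}/8$. Take the largest $k$ for which this exceeds $\epsilon$. ∎

### D.1 Hidden Points

**Lemma 4.** Let $X$ be uniform on distinct points $x_{l,t}$, where $l\le b$, $t\le n$ and $n\ge4$. For $(i_1,\dots,i_b)\in\{1,\dots,n\}^b$, give $x_{l,t}$ the label $c^1_{l,t}$ if $t=i_l$ and $c^0_{l,t}$ otherwise. Suppose that
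$$\ell(w,c^0_{l,t})+\ell(w,c^1_{l,t})\ge\gamma\qquad\text{for all }l,\ t\text{ and }w\in S.$$
Then every learner with at most $bn/8$ labels has risk at least $\gamma/(4n)$ for some choice of the indices.

**Proof.** Draw the indices independently and uniformly. Call a block $l$ *open* if at most $n/2$ of its points were queried and its hidden point was not found.

At most $b/4$ blocks receive more than $n/2$ queries. With the other indices fixed, the queries in a block follow a fixed order until its hidden point is found. That point is therefore among the first $n/2$ queried with probability at most $1/2$. The expected number of open blocks is at least $b/4$.

In an open block, the hidden point is conditionally uniform among $u\ge2$ unqueried points. Each has expected loss at least $\gamma/u$. The block thus contributes at least $\gamma/(bn)$ to the risk. ∎

### D.2 The Norm Threshold

**Lemma 5.** For $\beta>\varrho_q$ and $n\ge1$, there are $D=O_{q,\beta}(n)$ and vectors $e,y_1,\dots,y_n,f_1,\dots,f_n\in\mathbb R^D$ with
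$$\|f_j\|_*=1,\qquad f_j^Ty_i=\mathbb I\{i=j\},\qquad\|y_i-e\|\le\beta,\qquad\|e\|\le\beta.$$

**Proof.** For $q=\infty$, let $y_i=f_i$ be the coordinate vectors of $\mathbb R^n$, and let $e=(1/2,\dots,1/2)$.

For $q<\infty$, the definition of $F_q$ gives $Z$ with $\|Z-\mathbb EZ\|_{L_q}=1$ and $\|Z\|_{L_q}<\beta$. After rounding its probabilities and rescaling, we may take $Z$ to be a function of a uniform element of $\mathbb F_P$, for a prime $P=P(q,\beta)$.

Choose distinct $v_1,\dots,v_n\in\mathbb F_P^l$, where $P^l\le Pn$. For uniform $(\xi_0,\xi)\in\mathbb F_P^{l+1}$, the variables $Z_i=Z(\xi_0+\xi^Tv_i)$ are pairwise independent copies of $Z$. The $L_q$ space of this probability space is isometric to $\ell_q^D$ with $D\le P^2n$. In that space, take
$$y_i=Z_i-\mathbb EZ,\qquad e=-\mathbb EZ,\qquad f_j(u)=\mathbb E\big[u\operatorname{sign}(y_j)|y_j|^{q-1}\big].$$
Hölder's inequality gives $\|f_j\|_*=f_j(y_j)=1$. Pairwise independence gives $f_j(y_i)=0$ for $i\ne j$. Finally, $\|e\|\le\|Z\|_{L_q}=\|y_i-e\|<\beta$. ∎

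**Proof of Theorem 1(b) and (c).** Index the features by the grid $\Gamma=\{1,\dots,m\}^k$, with $m\ge4$, and put $n=m^k$. Let $|\cdot|$ denote Euclidean length on the grid.

- For (b), take $k=p-1$, $x_t=(1,t)$ and $a_{it}=a=1$. Fix $\theta\in(\varrho_q/\varrho,1)$.
- For (c), take $k=p-2$, $x_t=(1,t,|t|^2)$ and $a_{it}=1-|i-t|^2/(km^2)$. Put $a=1-1/(km^2)$ and $\theta=(1+a)/2$.

In both cases $a_{ii}=1$, $0\le a_{it}\le a$ for $t\ne i$, and $\beta:=\varrho\theta/a>\varrho_q$. Apply Lemma 5 with indices in $\Gamma$.

*The instance.* Let $\chi_j$ be the coordinate vectors of $\mathbb R^\Gamma$, and put $\alpha=1/(10km^2)$. Define
$$S=\alpha\operatorname{conv}\{(\chi_j,0),(\chi_j,f_j):j\in\Gamma\}\subset\mathbb R^{n+D}.$$
Distinct vertices have dual distance between $\alpha$ and $4\alpha$.

Let $g(t)\in\mathbb R^\Gamma$ have entries $g_j(t)=6(|j|^2-2j^Tt)$, and put $Y=\sum_jy_j$. For hidden index $i$, the reference predictor and the labels are
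$$h_i(x_t)=\big(g(t),\,a_{it}y_i-\theta Y\big),\qquad c_t^1=h_t(x_t),\qquad c_t^0=\big(g(t),\,ae-\theta Y\big).$$
Each $h_i$ is linear in the feature vector.

*Separability.* After dividing by $\alpha$ and adding $6|t|^2$, the two vertices with index $j$ have predicted costs
$$6|j-t|^2\qquad\text{and}\qquad6|j-t|^2+a_{it}\mathbb I\{i=j\}-\theta.$$
Vertices with $j\ne t$ cost at least $5$, while the optimum costs at most $0$. Their ratios in (1) exceed one, so the two vertices with index $t$ determine $\nu$.

For $t=i$, the optimum is $\alpha(\chi_t,0)$, we have $\nu(h_i(x_t))=1-\theta$, and the label is exact. For $t\ne i$, the optimum is $\alpha(\chi_t,f_t)$ and $\nu(h_i(x_t))=\theta$. In this case
$$\|c_t^0-h_i(x_t)\|\le a_{it}\|y_i-e\|+(a-a_{it})\|e\|\le a\beta=\varrho\theta.$$

The second component $u$ of any label has $|f_j^Tu|\le2$ for all $j$. Thus $\omega_S\le\alpha(6km^2+4)\le1$, and Assumption 1 holds.

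*The bound.* The labels $c_t^0$ and $c_t^1$ have different optimal vertices, and $\nu(c_t^0)\ge(1-\varrho)\theta$. By (1), the sum of their losses at any vertex is at least
$$\gamma=\alpha\min\{1-\theta,(1-\varrho)\theta\}.$$
The sum is affine in the decision, so the same bound holds on $S$. Lemma 4 with $b=1$ shows that more than $m^k/8$ labels are needed whenever $\epsilon<\gamma/(4m^k)$.

In case (b), $\gamma$ has order $m^{-2}$, so we may take $m$ of order $\epsilon^{-1/(p+1)}$. Here $\beta$ is fixed, and hence $d=O(n)$. In case (c), $\gamma$ has order $m^{-4}$, so we may take $m$ of order $\epsilon^{-1/(p+2)}$. These choices give the stated exponents. ∎

### D.3 Dependence on the Number of Features

Take $S=[0,1]$ and $0<\gamma\le1$. Suppose that $u_t,v_t\in\mathbb R^{p_0}$, for $t\le n$, satisfy

$$u_t^Tv_t=1,\qquad(1+\gamma)|u_i^Tv_t|\le\frac{\varrho}{1+\varrho}\quad(i\ne t).\tag{10}$$

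Let $1+bp_0\le p$. The feature $x_{l,t}$ has first coordinate $1$, the vector $v_t$ in its $l$th block of $p_0$ coordinates, and zeros elsewhere. Use the linear predictor
$$h(x_{l,t})=1-(1+\gamma)u_{i_l}^Tv_t$$
and the labels $c^1=-\gamma$ and $c^0=1$.

The label at a hidden point is exact. At every other point, $|1-h|\le\varrho/(1+\varrho)\le\varrho h$. Assumption 1 holds, and the two losses sum to $w+\gamma(1-w)\ge\gamma$. Lemma 4 gives

$$\Lambda_2(p,\varrho,\epsilon)>bn/8\qquad\text{whenever }4\le n\le\gamma/(5\epsilon).\tag{11}$$

**Proof of Theorem 2(b).** We use a centered version of the polynomial construction of DeVore (2007). Let $k=\lceil2\lambda\rceil-1<2\lambda$, and fix $\gamma\in(0,1]$ with $(1+\gamma)k<2\lambda$. Let $m$ be the largest prime with $m^2\le p-1$. By the prime number theorem, $m/\sqrt p\to1$.

For each polynomial $t$ of degree at most $k$ over $\mathbb F_m$, let $v_t\in\{0,1\}^{m^2}$ be the indicator of its graph, and put
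$$u_t=\frac{v_t-\frac{k}{2m}\mathbf 1}{m-k/2}.$$
Distinct graphs share between $0$ and $k$ points. Hence $u_t^Tv_t=1$ and $|u_i^Tv_t|\le k/(2m-k)$ for $i\ne t$. Condition (10) holds for all large $p$.

Apply (11) with $b=1$ and $n=\min\{m^{k+1},\lfloor\gamma/(5\epsilon)\rfloor\}$. If $n<4$, then $1/\epsilon$ is bounded in terms of $\lambda$, and Proposition 1 suffices. ∎

**Proof of the lower bound in Theorem 3.** Take $\gamma=1$, $n=\lfloor1/(5\epsilon)\rfloor\ge4$ and $p_0=\lceil64\varrho^{-2}\log n\rceil$. Draw $u_t=v_t$ independently and uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$. For $i\ne t$, Hoeffding's inequality gives
$$\mathbb P\big(|u_i^Tv_t|>\varrho/4\big)\le2/n^2.$$
By a union bound over unordered pairs, some outcome satisfies (10).

If $\lambda^2\ge M\log(1/\epsilon)$ with $M$ large enough, then $b=\lfloor(p-1)/p_0\rfloor$ is at least an absolute constant times $\lambda^2/\log(1/\epsilon)$. Combining (11) with the bound $p/2$ from Proposition 1 completes the proof. ∎
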